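# Lower Bounds for Certifying Reset Controllers of Delay Hybrid Systems using Barrier Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller prescribes the history with which a mode of a delay hybrid system is entered, and barrier functionals are used to certify such histories. A functional on the delay window $[-\tau,0]$ has *order* $k$ if each of its integrands involves the current state and at most $k$ past values. We construct one polynomial system, with convex polytopes as safe and target sets, and one constant history that meets the reach-avoid specification for every delay $\tau$ under disturbances of a fixed size. Whatever its kernels, a barrier functional of order $k$ can certify this history only with tolerance $e^{-\Omega(\tau/k)}$. A fixed tolerance therefore requires order $\Omega(\tau)$. At fixed order $k$, it requires $\Omega(\tau/\log^k\tau)$ continuous functionals if these are combined by an arbitrary function, and $2^{\Omega(\tau)}$ functionals if the union of their sublevel sets is taken. Conversely, for every Lipschitz system with robustly correct, uniformly Lipschitz initial histories, order $O(\tau)$ achieves a fixed tolerance, provided that the barrier may be nonsmooth and its progress term may depend on the history. For time-dependent certificates and $k\ge2$, the other two bounds are also tight, the first up to its logarithmic factor.

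## 1 Introduction

Hybrid systems model software that interacts with a physical process, and safety-critical applications call for designs that are correct by construction. When sensing or communication takes time, the dynamics of each mode is a delay differential equation (DDE). The state of a mode is then a segment of history, and a *reset controller* chooses the segment from which the mode starts.

Su et al. [1] reduce reset controller synthesis to reach-avoid analysis of the individual modes. They certify histories by a *reach-avoid barrier functional* (RABF) of the form

$$H(\phi)=h_0(\phi(0))+\int_{-\tau}^0h_1(\phi(\theta))\,d\theta, \tag{1}$$

and report that it copes with larger delays than an earlier method. To go further, one could add multiple integrals, apply a nonlinear function to several integrals, or unite the sets certified by several functionals.

Barrier functionals for DDEs go back to Prajna and Jadbabaie [2], and were developed in [3,4]. Nonlinear functions of point values and integrals appear in [4], and time-dependent single and double integrals in [5]. For the exponential stability of linear systems, double integrals suffice at every delay [6]. Peet [7, Ch. 8] points out the lack of such a complete structure for nonlinear systems. Without delay, robust safety implies the existence of a barrier certificate [8], while stable polynomial systems may lack polynomial Lyapunov functions [9]. We know of no earlier lower bound on how the structure of a barrier functional with unrestricted kernels must grow with the delay.

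In this paper, we determine the cost of the three extensions above. We ask for very little: to certify one prescribed history together with a ball of radius $r$ around it, so that the reset can be implemented with error $r$. Our example turns tiny errors in the history into a long word of pulses. A monitor reads the word and ends the execution safely if the word is dangerous. Two delays later, a plant reads the same word. In between, the history contains the word but no trace of the monitor's computation, so a certificate has to repeat that computation.

The contributions are as follows.

- We give a polynomial DDE that meets its specification for all delays with one robustness margin (Theorem 1). A certificate of order $k$ and tolerance $r$ for it needs $k\log(1/r)=\Omega(\tau)$ (Theorem 2(a)).
- At fixed $k$ and $r$, an arbitrary function of continuous functionals needs $\Omega(\tau/\log^k\tau)$ arguments, and a union of sublevel sets needs $2^{\Omega(\tau)}$ members (Theorem 2(b,c)). All three bounds allow time-dependent certificates.
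- For all robust Lipschitz systems, we prove upper bounds that match these at fixed tolerance, up to the logarithmic factor. They use a nonsmooth RABF with a history-dependent progress term (Theorem 3), and time-dependent certificates built from functionals of order 2 (Theorem 4).

Several tools come from other fields. The notion of order and the parity argument are due to Minsky and Papert [10]. The bound for unions rests on the correlation estimate of Babai, Nisan and Szegedy [11], which was applied to threshold gates in [12,13]. The bound on the number of arguments combines the Borsuk–Ulam argument for nonlinear widths [14] with address splitting as in [15]. Selecting symbol sequences by small perturbations is an idea from the control of chaos [16].

**Organization.** Sect. 2 fixes the definitions and states the problem. Sect. 3 constructs the system. Sect. 4 proves the lower bounds, Sect. 5 proves the upper bounds, and Sect. 6 concludes.

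## 2 Preliminaries and Problem Formulation

**Notations.** We write $|\cdot|$ for the maximum norm, $\|\phi\|=\sup_\theta|\phi(\theta)|$ and $v_+=\max(v,0)$. The all-ones vector is $\mathbf 1$, and vector inequalities are coordinate-wise. For a set $A$, let $A_\varepsilon$ be the set of points whose closed $\varepsilon$-ball lies in $A$.

### 2.1 Delay Differential Equation

Consider a mode with dynamics

$$\dot x(t)=f(x(t),x(t-\tau)),$$

where $f$ is locally Lipschitz, together with a compact safe set $S\subset\mathbb R^n$ and a closed target set $T\subseteq S$. The solution from a history $\phi$ is $x^\phi$, and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$. Put

$$\mathcal D=C\big([-\tau,0],\overline{S\setminus T}\big).$$

An *$\varepsilon$-solution* of duration $t_\xi\ge0$ is a continuous function $\xi$ on $[-\tau,t_\xi]$ that is piecewise $C^1$ on $[0,t_\xi]$ and satisfies $|\dot\xi(t)-f(\xi(t),\xi(t-\tau))|\le\varepsilon$ there.

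**Definition 1 (Robustness).** Let $\mathcal I$ be a nonempty set of histories. A *run* is an $\varepsilon$-solution with initial history in $\mathcal I$ such that $\xi(t)\notin T_\varepsilon$ for $0\le t<t_\xi$. We call $\mathcal I$ *$\varepsilon$-robust with horizon* $\bar t>0$ if every run takes values in $S_\varepsilon$ and has duration at most $\bar t$.

### 2.2 Barrier Functionals and Certificates

Let $D^+$ denote the upper right derivative along solutions.

**Definition 2 (RABF).** A continuous functional $H$ is an RABF if there is a continuous functional $W$, bounded on $\mathcal D$, such that every $\phi\in\mathcal D$ satisfies

$$D^+H(\phi)\le0,\qquad D^+W(\phi)\le H(\phi),\qquad \phi(0)\in\partial S\ \Rightarrow\ H(\phi)\ge0 .$$

The definition in [1] is the special case in which $H$ is differentiable and $W(\phi)=w(\phi(0))$. Its soundness argument carries over. A solution that starts in $\mathcal D$ with $H<0$ cannot reach $\partial S$ before $T$. It cannot avoid $T$ forever either, since $W$ would tend to $-\infty$.

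Our lower bounds use only the following weaker property.

**Definition 3 (Certificate).** A *certificate* is a family of sets $\mathcal C(t)\subseteq\mathcal D$, $t\ge0$, such that $x^\phi_h\in\mathcal C(t+h)$ whenever $\phi\in\mathcal C(t)$ and $x^\phi$ exists and avoids $T$ on $[0,h]$. It has *tolerance* $r\in(0,\frac12]$ at $\phi^0$ if $\mathcal C(0)$ contains every $\phi\in\mathcal D$ with $\|\phi-\phi^0\|\le r$.

Every RABF gives the time-independent certificate $\{\phi\in\mathcal D:H(\phi)<0\}$.

**Definition 4 (Order).** A functional has *order* $k\ge1$ if it is a finite sum of terms

$$\int h\big(\theta_1,\dots,\theta_k,\phi(0),\phi(\theta_1),\dots,\phi(\theta_k)\big)\,d\mu(\theta_1,\dots,\theta_k),$$

where $\mu$ is a finite measure on $[-\tau,0]^k$ and $h$ is any real function for which the integrand is integrable.

Thus order $k$ means "at most $k$". The template (1) and point evaluations have order 1, and double integrals have order 2. A polynomial of degree $k$ in functionals of order 1 has order $k$.

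### 2.3 Problem Formulation

By a *sublevel set* we mean $\{\phi\in\mathcal D:H(\phi)<0\}$ or $\{\phi\in\mathcal D:H(\phi)\le0\}$. We say that a certificate has

- *order $k$* if each $\mathcal C(t)$ is a sublevel set of a functional of order $k$;
- *$m$ features of order $k$* if membership of $\phi\in\mathcal D$ in each $\mathcal C(t)$ is determined by $\phi(0)$ and the values of $m$ continuous functionals of order $k$;
- *$m$ pieces of order $k$* if each $\mathcal C(t)$ is a union of $m$ sublevel sets of functionals of order $k$.

All these functionals may depend on $t$ and $\tau$ in any way.

> **Cost of Certifying a Reset.** Fix $f$, $S$, $T$ and a constant history $\phi^0$ that is $\varepsilon$-robust for every delay, with the same $\varepsilon$. How must the order, the number of features, or the number of pieces grow with $\tau$ for a certificate to have tolerance $r$ at $\phi^0$?

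## 3 Constructing a Robust System

### 3.1 The System

Set $\lambda=1/200$, $K=10^5$ and $\varepsilon=10^{-4}$. We use two components.

The first is an oscillator that emits pulses. With $V(p,q)=q^2-p^2+p^4$, let

$$F(p,q)=\lambda\,(q,\ p-2p^3)-V(p,q)\,\nabla V(p,q).$$

For $\sigma(t)=\operatorname{sech}(\lambda t)$, the curves $\pm(\sigma,\dot\sigma/\lambda)$ lie on $V=0$ and are trajectories of $F$.

The second is a ring of four bistable latches $z_i$, $i\in\mathbb Z_4$, with an output $z_*$. With $g(v)=3v-v^3$, define $G:\mathbb R^5\to\mathbb R^5$ and $B:\mathbb R^3\to\mathbb R^5$ by

$$G_i(z)=g(z_i)+\tfrac14z_{i-1}-\tfrac12,\qquad G_*(z)=z_0-z_*,$$

$$Bs=\big(\tfrac52s_1,\ \tfrac52s_2,\ \tfrac52s_1,\ \tfrac52s_2,\ 5s_3\big).$$

So $s_1$ acts on the even latches, $s_2$ on the odd latches, and $s_3$ on the output.

The state is $x=(a,b,p,q,y,u,z,c)\in\mathbb R^{31}$, with $a\in(\mathbb R^2)^3$, $b,y,z\in\mathbb R^5$, $p,q,u\in\mathbb R^3$ and $c\in\mathbb R$. The dynamics is

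$$
\begin{aligned}
\dot a&=-a,\qquad \dot b=-b,\\
(\dot p_j,\dot q_j)&=F(p_j,q_j)+a_j(t-\tau),\quad j=1,2,3, &&\text{(source)}\\
\dot y&=G(y)+Bp+b(t-\tau)+\tfrac1{16}\mathbf 1, &&\text{(monitor)}\\
\dot u&=K\,(p(t-\tau)-u), &&\text{(relay)}\\
\dot z&=G(z)+Bu(t-\tau), &&\text{(plant)}\\
\dot c&=-c+c(t-\tau)+\tfrac1{10}. &&\text{(timer)}
\end{aligned}\tag{2}
$$

The safe and target sets are

$$S=\{x\in[-20,20]^{31}:z_*\le\tfrac{11}2\},\qquad T=\{x\in S:y_*+c\ge5\}.$$

Let $z^0=(3,-1,-1,-1,4)$. The history $\phi^0$ is constant, with $y=z=z^0$ and all other coordinates zero.

### 3.2 Robustness for Every Delay

**Theorem 1.** *For every $\tau>0$, the set $\{\phi^0\}$ is $\varepsilon$-robust for (2) with horizon $220(1+\tau)$.*

Intuitively, the monitor is a pessimistic copy of the plant that runs two delays ahead. It enters the target before the plant can become unsafe.

**Proof.** Consider a run.

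(i) *Bounds.* Clearly $|a|,|b|\le\varepsilon$. On the curve $V=1$ we have $\|\nabla V\|_2\ge1$, because there $|q|\ge\frac12$ or $|p|>1$. On this curve each oscillator satisfies

$$\dot V\le-\|\nabla V\|_2^2+3\varepsilon\|\nabla V\|_2<0.$$

Hence $V\le1$, which gives $|p|,|q|\le\frac32$ and then $|u|\le2$. Since $g(\pm3)=\mp18$, all latches of $y$ and $z$ stay in $[-3,3]$. It follows that $|y_*|,|z_*|\le14$. Induction over the delay intervals gives $c\ge0$.

(ii) *Comparison.* The off-diagonal partial derivatives of $G$ are nonnegative. The Müller–Kamke theorem [18] therefore applies: if $\dot\zeta-G(\zeta)\le\dot\eta-G(\eta)$ and $\zeta(0)\le\eta(0)$, then $\zeta\le\eta$.

For $t\le2\tau$ we have $|u(t-\tau)|\le\varepsilon$. Since $G(z^0)\le-\mathbf 1$, comparison with the constant $z^0$ gives $z(t)\le z^0$ for these $t$. For later times, put

$$\zeta(t)=z(t+2\tau)+K^{-1}Bu(t+\tau)-\varepsilon\mathbf 1 .$$

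Since $|Bu|/K\le\varepsilon$, we have $\zeta(0)\le y(0)$ and $|\zeta(t)-z(t+2\tau)|\le2\varepsilon$. By (2),

$$\dot\zeta(t)\le G(z(t+2\tau))+Bp(t)+2\varepsilon\mathbf 1 .$$

The map $G$ is $46$-Lipschitz where the latches lie in $[-4,4]$. Therefore

$$\dot\zeta-G(\zeta)\le Bp+94\varepsilon\mathbf 1\le Bp+(\tfrac1{16}-2\varepsilon)\mathbf 1\le\dot y-G(y).$$

Thus $\zeta\le y$, and $z_*(t+2\tau)\le y_*(t)+2\varepsilon$.

(iii) *Conclusion.* As long as $y_*+c\le5+2\varepsilon$, steps (i) and (ii) give $c\le19+2\varepsilon$ and $z_*\le5+4\varepsilon$. The state is then in $S_\varepsilon$. When $y_*+c$ first equals $5+2\varepsilon$, the state is in $T_\varepsilon$ and the run ends. Finally, $c(t)+\int_{t-\tau}^tc$ starts at zero, has derivative at least $1/11$, and is at most $20(1+\tau)$. This bounds the duration. ∎

### 3.3 Encoding Programs in Histories

In this subsection, all constants in $O(\cdot)$ are absolute. Fix $\ell\ge33$ and an integer $\nu\ge1$ with $4\ell(\nu+1)\le\tau$.

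Let $\tilde\sigma(t)=\int_0^\infty Ke^{-Kh}\sigma(t-h)\,dh$. Then $\tilde\sigma+\dot{\tilde\sigma}/K=\sigma$ and $|\tilde\sigma-\sigma|\le\lambda/K$. Since $K>\lambda$, the function $\tilde\sigma$ and its first three derivatives are $O(e^{-\lambda|t|})$.

Take a smooth cutoff $\chi:\mathbb R\to[0,1]$ that is supported in $(-\ell,\ell)$ and equals 1 for $|t|\le\ell-1$. Choose its two ramps with slope at most 2 and with a shape independent of $\ell$. The *pulse* $\omega=\chi\tilde\sigma$ has the following properties, where the first uses $\operatorname{sech}v\ge1-v^2/2$.

- **(P1)** $0\le\omega\le1$, $|\dot\omega|\le3$, and $\omega\ge39/40$ on $[-32,32]$.
- **(P2)** $\omega+\dot\omega/K$ equals $\sigma$ for $|t|\le\ell-1$. Elsewhere, it and its first two derivatives are $O(e^{-\lambda\ell})$.

Divide $[0,4\ell\nu)$ into $\nu$ *slots* of length $4\ell$. Each half of a slot has room for one centred translate of $\omega$.

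**Definition 5 (Program).** A *program* assigns a letter $\mathsf E$, $\mathsf O$ or $\mathsf I$ to each slot. It also specifies finitely many *probes*, which are translates of $\omega$ with disjoint supports in $(0,4\ell\nu)$. Its *signal* $s:\mathbb R\to\mathbb R^3$ is zero except as follows.

- In an $\mathsf E$ slot, $s_2$ has a positive pulse in the first half, and $s_1$ has a negative pulse in the second half.
- In an $\mathsf O$ slot, the roles of $s_1$ and $s_2$ are exchanged.
- In one further half slot, ending at $t_1=4\ell\nu+2\ell$, both $s_1$ and $s_2$ have a negative pulse.
- The component $s_3$ is the sum of the probes.

A program moves a *token* around $\mathbb Z_4$, starting from 0. The letter $\mathsf E$ advances it by one if its position is even, $\mathsf O$ advances it by one if its position is odd, and $\mathsf I$ does nothing.

A slot is *clear* if the token is away from 0 both before and after it. A slot is *armed* if its letter is $\mathsf I$ and the token is at 0. A program is *good* if all its probes are supported in the union of the clear slots. It is *bad* if some probe is supported in an armed slot.

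**Example 1.** Place a single probe in the last slot. The word $\mathsf{EOIOI}$ leaves the token at 2 and is good. The word $\mathsf{EOEOI}$ brings it back to 0 and is bad.

Call a latch *on* if it lies in $[1,3]$ and *off* if it lies in $[-3,-1]$. Let $Z$ be the set of ring states with latch 0 on, the other latches off, and $|z_*|\le\frac92$. Note that $z^0\in Z$.

**Lemma 1.** *Let $\dot z=G(z)+Bs+e$ with $|e|\le\frac18$ and $z(0)\in Z$. If $s=0$, then $z$ stays in $Z$. If $s$ is the signal of a program, then all latches are off from time $t_1$ on. For a good program, $|z_*|\le\frac92$ at all times. For a bad program, $z_*>\frac{11}2$ at some time before $t_1$.*

**Proof.** Write $\dot z_i=g(z_i)+v_i$, where $v_i=\frac14z_{i-1}-\frac12+\frac52s'+e_i$ and $s'$ is the component of $s$ acting on latch $i$. The latches stay in $[-3,3]$. Moreover, $g(\pm1)=\pm2$, $g\ge-2$ on $[-3,1]$, and $g\le2$ on $[-1,3]$. This gives four rules.

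1. If $s'\ge0$, then $v_i>-2$, so a latch that is on stays on.
2. If $s'\le0$ or latch $i-1$ is off, then $v_i\le\frac{15}8$, so a latch that is off stays off.
3. If $s'\ge\frac{39}{40}$ and latch $i-1$ is on, then $v_i\ge\frac{33}{16}$, so latch $i$ is on within 64 time units.
4. If $s'\le-\frac{39}{40}$, then $v_i\le-\frac{33}{16}$, so latch $i$ is off within 64 time units.

In the first half of an $\mathsf E$ slot, the even latches keep their status. An odd latch ends up on if it or its predecessor was on, and otherwise it stays off. In the second half, the odd latches keep their status and the even ones are switched off. An $\mathsf O$ slot is symmetric, and an $\mathsf I$ slot changes nothing.

Hence, between slots, the latch at the token is on and the others are off. Latch 0 is off throughout a clear slot and on throughout an armed slot. The final half slot switches all latches off.

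The output satisfies $\dot z_*=-z_*+(z_0+5s_3+e_*)$. The bracket is always at least $-\frac{25}8$, so $z_*\ge-\frac92$. If $s=0$ or the program is good, the bracket is at most $\frac{33}8$. If the program is bad, the bracket is at least $\frac{23}4$ for 64 time units, after which $z_*\ge\frac{23}4-11e^{-64}>\frac{11}2$. ∎

We now define the histories that a certificate has to tell apart. Let

- $\hat y$ solve $\dot y=G(y)+\frac1{16}\mathbf 1$ with $\hat y(t_1)=(-3,-3,-3,-3,0)$;
- $\hat z$ solve $\dot z=G(z)$ with $\hat z(0)=z^0$;
- $\hat c$ solve the timer equation from the zero history.

By Lemma 1 and its proof, $\hat z$ stays in $Z$, the latches of $\hat y$ stay off, and $|\hat y_*|\le\frac92$. Also $0\le\hat c\le\frac3{10}$ on $[0,3\tau]$.

For a signal $s$, define $\psi_s\in\mathcal D$ by

$$a=b=p=q=0,\qquad (y,z,c)(\theta)=(\hat y,\hat z,\hat c)(2\tau+\theta),\qquad u(\theta)=s(\tau+\theta). \tag{3}$$

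Only $u$ depends on the program, and $\psi_s(0)$ does not depend on it at all.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $0<r\le\frac12$ and $\ell=\frac14C_0\ln(1/r)$. Then $\ell\ge33$, and:*

1. *For a good program, there is a history $\phi_s$ with $\|\phi_s-\phi^0\|\le r$ whose solution stays in $S\setminus T$ on $[-\tau,2\tau]$ and satisfies $x_{2\tau}=\psi_s$. Replacing its initial history by $\phi^0$ gives an $r$-solution.*
2. *For a bad program, the solution from $\psi_s$ leaves $S$ without meeting $T$.*

**Proof.** (1) We prescribe the trajectory and read off the inputs $a,b$ that produce it.

Put $p=s+\dot s/K$ and $q=\dot p/\lambda$. By (P2), each $(p_j,q_j)$ is a trajectory of $F$ outside the cutoff ramps. On the ramps, it and its derivative are $O(e^{-\lambda\ell})$. Since $F(0)=0$, the function

$$a_j(\theta)=\big[(\dot p_j,\dot q_j)-F(p_j,q_j)\big](\theta+\tau),\qquad\theta\in[-\tau,0],$$

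is $O(e^{-\lambda\ell})$.

Let $\bar y$ solve $\dot y=G(y)+Bp+\frac1{16}\mathbf 1$ from $z^0$. Lemma 1 applies, because $|B\dot s/K+\frac1{16}\mathbf 1|\le\frac18$. So $|\bar y_*|\le\frac92$, and all latches of $\bar y$ are off from $t_1$ on.

After $t_1$, the functions $\bar y$ and $\hat y$ solve the same equation, with all $v_i<0$. Since $g\le-1$ on $[-\frac32,-1]$, their latches lie in $[-3,-\frac32]$ from $t_1+1$ on. There $g'\le-\frac{15}4$. Hence $\Delta=\bar y-\hat y$ decays at rate at least $\frac12$ in the norm $\max(|\Delta_0|,\dots,|\Delta_3|,|\Delta_*|/2)$.

Let $y$ equal $\bar y$ until $t_1+\ell$, and equal $\hat y$ after $t_1+\ell+1<\tau$. In between, let it be a convex combination of the two with a fixed smooth weight. Then

$$b(\theta)=\big[\dot y-G(y)-Bp-\tfrac1{16}\mathbf 1\big](\theta+\tau),\qquad\theta\in[-\tau,0],$$

is $O(e^{-\ell/2})$.

Choose $C_0$ so large that $\ell\ge33$ and that all these $O(\cdot)$ terms are at most $r$, for every $r\le\frac12$. Let $\phi_s$ be $\phi^0$ with its components $a,b$ replaced by the functions above. These are continuous and vanish at $\theta=0$.

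By uniqueness, the solution from $\phi_s$ on $[0,2\tau]$ consists of $a=b=0$, the prescribed $p,q,y$, and $u(t)=s(t-\tau)$, $z=\hat z$, $c=\hat c$. It stays in $S$, has $y_*+c<5$, and ends with the history $\psi_s$. If the initial history is replaced by $\phi^0$, the terms $a(t-\tau)$ and $b(t-\tau)$ become disturbances of size at most $r$.

(2) For $0\le t\le\tau$, the solution from $\psi_s$ has $y(t)=\hat y(2\tau+t)$ and $c(t)\le\frac3{10}$, so it avoids $T$. Its plant starts in $Z$ and satisfies $\dot z=G(z)+Bs$. By Lemma 1, $z_*$ exceeds $\frac{11}2$ before time $t_1<\tau$. ∎

## 4 Lower Bounds for Certificates

**Theorem 2.** *Let $\tau>0$, $0<r\le\frac12$, $k\ge1$ and*

$$\nu=\Big\lfloor\frac{\tau}{C_0\ln(1/r)}\Big\rfloor-1 .$$

*Let $\mathcal C$ be a certificate for (2) with tolerance $r$ at $\phi^0$.*

*(a) If $\mathcal C$ has order $k$, then $\nu\le2k+2$. In particular,*

$$r\le\exp\Big(-\frac{\tau}{6C_0k}\Big).$$

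*(b) If $\mathcal C$ has $m$ features of order $k$ and $\nu\ge6(k+2)$, then*

$$m\ge\frac{\nu}{6(\log_2\nu)^k}.$$

*(c) If $\mathcal C$ has $m$ pieces of order $k$ and $\nu\ge6(k+2)$, then*

$$m\ge\frac1{6\nu^{2k}}\exp\Big(\frac{\nu}{(k+2)\,4^{k+1}}\Big).$$

We may assume $\nu\ge1$. The three proofs share two facts.

*Separation.* By Lemma 2 and Definition 3,

$$\psi_s\in\mathcal C(2\tau)\ \text{ for good programs},\qquad \psi_s\notin\mathcal C(2\tau)\ \text{ for bad programs}. \tag{4}$$

*Locality.* Let $H$ have order $k$. Split each integral in Definition 4 according to which slot, if any, contains each $\theta_i+\tau$. By (3), $H(\psi_s)$ becomes a finite sum of terms, each depending on the signal in at most $k$ slots. In particular, if each slot depends on at most one bit of a Boolean vector $\alpha$, then $H(\psi_s)$ is a multilinear polynomial of degree at most $k$ in $\alpha$.

Words shorter than $\nu$ are padded with $\mathsf I$. On a finite family of histories we may take all sublevel sets to be strict, by subtracting a small constant from $H$.

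### 4.1 Order

**Proof of Theorem 2(a).** Suppose $\nu\ge2k+3$. For $\alpha\in\{0,1\}^{k+1}$, concatenate $k+1$ blocks, where block $i$ is $\mathsf{EO}$ if $\alpha_i=1$ and $\mathsf{IO}$ otherwise. Append an $\mathsf I$ slot containing the only probe.

The token ends at $2\sum_i\alpha_i$ modulo 4. So the program is good when $\sum_i\alpha_i$ is odd, and bad when it is even.

Let $H$ define $\mathcal C(2\tau)$, and put $\pi(\alpha)=H(\psi_s)$. By (4),

$$\sum_\alpha(-1)^{\alpha_1+\dots+\alpha_{k+1}}\,\pi(\alpha)>0 .$$

By locality, every monomial of $\pi$ omits a variable, so this sum is zero. This contradiction proves $\nu\le2k+2$. Hence $\tau/(C_0\ln(1/r))<2k+4\le6k$. ∎

### 4.2 Number of Features

A single real feature can encode a whole Boolean word, so here we need a continuous family of programs. We obtain it by sliding the probes.

**Proof of Theorem 2(b).** Let $d$ be the largest integer with $2^d(d+6)\le\nu$. Since $\nu\ge18$, we have $d\ge1$. The program depends on an address $\alpha\in\{0,1\}^d$ and on a vector $\gamma\in[-1,1]^{2^d}$ indexed by $j\in\{0,1\}^d$.

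There is one block for each $j$. It begins with $d$ *address slots*, of which the $i$-th is $\mathsf I$ if $\alpha_i=j_i$ and $\mathsf E$ otherwise. These are followed by $\mathsf{IEIOEO}$. The block has one probe. As $\gamma_j$ goes from $1$ to $-1$, its centre moves linearly from the middle of the first of these six slots to the middle of the third.

Every block starts and ends with the token at 0. If $j\ne\alpha$, the token is at 1 after the address slots, and the three slots available to the probe are clear. If $j=\alpha$, the first of them is armed and the third is clear. So the program is bad if $\gamma_\alpha=1$, and good if $\gamma_\alpha=-1$.

Let $\Phi(\alpha,\gamma)\in\mathbb R^m$ be the vector of features of $\mathcal C(2\tau)$ at the corresponding history $\psi_s$. Consider

$$\Phi(\alpha,\gamma)-\Phi(\alpha,-\gamma).$$

In the locality decomposition, terms that involve no slot available to a probe cancel. Every other term involves at most $k-1$ address slots. The difference is therefore a multilinear polynomial of degree at most $k-1$ in $\alpha$.

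This polynomial has at most $m(d+1)^{k-1}$ real coefficients. They are linear combinations of its values, so they are continuous and odd in $\gamma$.

Suppose $m(d+1)^{k-1}<2^d$. By the Borsuk–Ulam theorem, an odd continuous map from the boundary of $[-1,1]^{2^d}$ to a space of dimension less than $2^d$ has a zero. So all coefficients vanish at some boundary point $\gamma$. Choose $\alpha$ with $|\gamma_\alpha|=1$. The programs $(\alpha,\gamma)$ and $(\alpha,-\gamma)$ give the same features and the same current state. One is good and the other is bad, which contradicts (4).

Thus $m\ge2^d/(d+1)^{k-1}$. We have $d+2\le\log_2\nu$. Maximality of $d$ gives $\nu<2^{d+1}(d+7)\le6\cdot2^d(d+2)$. The bound follows. ∎

### 4.3 Number of Pieces

We exhibit a family of programs in which any single piece that excludes the bad programs contains only an exponentially small fraction of the good ones.

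**Proof of Theorem 2(c).** Let $N$ be the largest odd integer with $(k+2)N+1\le\nu$. Since $\nu\ge6(k+2)$, we have $N\ge\nu/(2(k+2))$.

For a matrix $\alpha\in\{0,1\}^{N\times(k+1)}$, form one block per row. In block $i$, the $j$-th letter is $\mathsf E$ if $\alpha_{ij}=0$ and $\mathsf I$ otherwise, and a last letter $\mathsf O$ is added. After all blocks, append an $\mathsf I$ slot containing the only probe.

A block advances the token by 2, unless its row consists of ones. Hence the program is good if

$$\Gamma(\alpha)=\sum_{i=1}^N\prod_{j=1}^{k+1}\alpha_{ij}$$

is even, and bad otherwise. For uniform $\alpha$ we have $\mathbb E(-1)^\Gamma=(1-2^{-k})^N>0$, so at least half of these programs are good.

Fix one piece of $\mathcal C(2\tau)$, and let $A$ be the set of $\alpha$ whose history lies in it. By (4), $\Gamma$ is even on $A$, so

$$\Pr(A)=\mathbb E\big[(-1)^\Gamma\mathbf 1_A\big]. \tag{5}$$

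By locality, $A=\{\pi<0\}$ for a multilinear polynomial $\pi$ of degree at most $k$. Let $d\le\nu^k$ be the number of multilinear monomials of degree at most $k$.

(i) *Integer coefficients.* The conditions $\pi\le-1$ on $A$ and $\pi\ge0$ off $A$ define a nonempty polyhedron of coefficient vectors. The matrix of monomial values has entries in $\{0,1\}$ and rank $d$, so the polyhedron has a vertex. By Cramer's rule, a positive multiple of this vertex has integer coordinates of modulus at most $d!$. We may therefore assume that $\pi$ has integer coefficients and $|\pi|<Q:=(d+1)!$.

(ii) *Fourier expansion.* Consider the indicator of $\{-Q,\dots,-1\}$ on $\mathbb Z_{2Q}$. Its Fourier coefficients satisfy $c_0=\frac12$ and, by summing a geometric series, $|c_h|\le1/(2|h|)$ for $-Q<h\le Q$, $h\ne0$. Thus

$$\mathbf 1_A=\sum_hc_h\,\zeta^{h\pi},\qquad \sum_h|c_h|\le\tfrac32+\ln Q\le3d^2,$$

where $\zeta$ is the standard primitive $2Q$-th root of unity.

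(iii) *Correlation.* Every monomial of $\pi$ omits one of the $k+1$ columns of $\alpha$. So $\zeta^{h\pi}=F_1\cdots F_{k+1}$, where $|F_j|=1$ and $F_j$ does not depend on column $j$. For such functions and any real function $\Psi$, applying the Cauchy–Schwarz inequality once per column gives the box-norm inequality (see [11] and [19, App. B])

$$\big|\mathbb E[\Psi F_1\cdots F_{k+1}]\big|^{2^{k+1}}\le\mathbb E_{\alpha^0,\alpha^1}\prod_{\iota\in\{0,1\}^{k+1}}\Psi(\alpha^\iota).$$

Here $\alpha^0,\alpha^1$ are independent and uniform, and $\alpha^\iota$ takes column $j$ from $\alpha^{\iota_j}$. For $\Psi=(-1)^\Gamma$, the product equals $(-1)^{\Gamma(\alpha^0\oplus\alpha^1)}$, whose mean is $(1-2^{-k})^N$. Hence

$$\big|\mathbb E[(-1)^\Gamma\zeta^{h\pi}]\big|\le\exp(-N\,2^{-2k-1}).$$

Together with (5) and (ii), this gives $\Pr(A)\le3\nu^{2k}\exp(-N2^{-2k-1})$. By (4), the $m$ pieces cover all good programs, which have probability at least $\frac12$. The bound follows. ∎

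### 4.4 Consequences for Reset Controller Synthesis

**Corollary 1.** *Let $H$ be an RABF of order $k$ for (2).*

1. *If $H(\phi^0)\le-1$ and $H$ is $\Lambda$-Lipschitz on $\mathcal D$ with $\Lambda\ge1$, then $\Lambda\ge\frac12\exp(\tau/(6C_0k))$.*
2. *Suppose $H$ is also nonincreasing along $r$-solutions with values in $\overline{S\setminus T}$, where $0<r\le\frac12$. If $\tau\ge6C_0k\ln(1/r)$, then $H(\phi^0)\ge0$.*

**Proof.** In (1), the certificate $\{H<0\}$ has tolerance $1/(2\Lambda)$, so Theorem 2(a) applies. In (2), suppose $H(\phi^0)<0$. The $r$-solutions of Lemma 2 give $H(\psi_s)<0$ for good programs, and Lemma 2(2) gives $H(\psi_s)\ge0$ for bad ones. So (4) holds. Since $\nu\ge6k-1\ge2k+3$, the proof of Theorem 2(a) yields a contradiction. ∎

The procedure of [1] intersects the initial set of a mode with the negative sublevel set of an RABF. Apply it to the single mode (2) with initial set $\{\phi^0\}$. By Theorem 1, this mode is correct as it stands. Yet with any template of fixed order, the RABF that proves this must be exponentially ill-conditioned in $\tau$. If the RABF is required to withstand disturbances of any fixed positive size, the synthesis fails for all large delays.

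## 5 Matching Upper Bounds

We now turn to general systems. As in [8], we build certificates from disturbed solutions. Here the disturbance is used to absorb the error caused by sampling the history.

**Assumption 1.** The set $\mathcal I$ is $\varepsilon$-robust with horizon $\bar t$, where $0<\varepsilon\le1$. When both arguments lie within distance $\varepsilon$ of $S$, the map $f$ is $L$-Lipschitz with $L\ge1$, and $|f|+\varepsilon\le M$. All histories in $\mathcal I$ are $M$-Lipschitz.

Every run is then $M$-Lipschitz. Put

$$\rho=\frac{\varepsilon}{4L},\qquad N=\Big\lceil\frac{M\tau}{\rho}\Big\rceil,\qquad\delta=\frac\tau N,$$

so that $M\delta\le\rho$.

### 5.1 Tracking a Solution from Samples

For a phase $s\in\mathbb R$, let $\Theta_s$ consist of $0$ and the $N$ points of the grid $-s+\delta\mathbb Z$ in $(-\tau,0]$. For a history $\phi$ and a run $\xi$, put

$$d_s(\phi,\xi)=\max_{\theta\in\Theta_s}|\phi(\theta)-\xi(t_\xi+\theta)|.$$

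Samples say little about a rapidly oscillating history, so we penalize oscillation. For $\theta\le\theta'$, define

$$J_\phi(\theta,\theta')=\big(|\phi(\theta)-\phi(\theta')|-M(\theta'-\theta)-\rho\big)_+,$$

$$P(\phi)=\frac L\delta\int_{-\tau}^0\int_0^\delta J_\phi\big(\theta,\min(\theta+v,0)\big)\,dv\,d\theta .$$

The functional $P$ is Lipschitz and has order 2. It vanishes within distance $\rho/2$ of $\mathcal I$.

**Lemma 3.** *Let $\phi\in\mathcal D$, $x=x^\phi$ and $0<h\le\delta$. There are numbers $\kappa_s\ge0$, all zero if $P(\phi)=0$, with the following properties.*

1. *$P(x_h)+\frac1\delta\int_0^\delta\kappa_s\,ds\le P(\phi)$.*
2. *Every run $\xi$ with $d_s(\phi,\xi)+\kappa_s<\rho$ extends to a run of duration $t_\xi+h$ such that*
$$|x(t)-\xi(t_\xi+t)|\le|\phi(0)-\xi(t_\xi)|+\kappa_s\qquad(0\le t\le h).$$

**Proof.** On $[0,h]$, the solution $x$ exists, is $M$-Lipschitz, and stays within $\rho$ of $\phi(0)$. Let $\theta_s(t)$ be the first point of $-s+\delta\mathbb Z$ strictly after $t-\tau$, and set

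$$\kappa_s=L\int_0^hJ_x\big(t-\tau,\theta_s(t)\big)\,dt .$$

(1) Averaging over the phase gives

$$\frac1\delta\int_0^\delta\kappa_s\,ds=\frac L\delta\int_{-\tau}^{h-\tau}\int_0^\delta J_x(\theta,\theta+v)\,dv\,d\theta .$$

In this integral $\theta+v\le h$. The left side of (1) therefore equals

$$\frac L\delta\int_{-\tau}^{h}\int_0^\delta J_x\big(\theta,\min(\theta+v,h)\big)\,dv\,d\theta .$$

Since $x$ is $M$-Lipschitz on $[0,h]$, the function $J_x(\theta,\theta')$ vanishes for $\theta\ge0$ and is nonincreasing in $\theta'\ge0$. So the last integral is at most $P(\phi)$. If $P(\phi)=0$, its continuous integrand vanishes identically, and every $\kappa_s$ is zero.

(2) Write $\eta(t)=\xi(t_\xi+t)$, and extend it by

$$\dot\eta=f(\eta,\eta(t-\tau))+\operatorname{sat}\big(\dot x-f(\eta,\eta(t-\tau))\big),$$

where $\operatorname{sat}$ clips each coordinate to $[-\varepsilon,\varepsilon]$.

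Suppose $|x-\eta|<\rho$ on $[0,t]$, as is the case for $t=0$. Then $\eta$ is within $2\rho<\varepsilon$ of $\phi(0)$, which is not an interior point of $T$. So $\eta$ avoids $T_\varepsilon$ on $[0,t]$, and the extension is a run.

The point $\theta_s(t)$ lies in $\Theta_s$ or in $[0,t]$, so $x$ and $\eta$ differ there by less than $\rho$. With $J=J_x(t-\tau,\theta_s(t))$, we obtain

$$|x(t-\tau)-\eta(t-\tau)|\le(J+M\delta+\rho)+\rho+M\delta\le J+\varepsilon/L .$$

The argument of $\operatorname{sat}$ thus has norm at most $LJ+\varepsilon$, and $|\dot x-\dot\eta|\le LJ$. Integration gives the stated bound. That bound is less than $\rho$, so the argument continues up to time $h$. ∎

### 5.2 Constructing the Certificates

**Theorem 3.** *Under Assumption 1, there is a Lipschitz RABF $H$ in the sense of Definition 2, with $W=2\bar t\,H$, of order $\max(2,\lceil4LM\tau/\varepsilon\rceil)$. It has tolerance $\varepsilon/(16L)$ at every history in $\mathcal I$.*

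**Proof.** Let $\beta=1/(2\bar t)$. With the supremum taken over all runs, define

$$U_s(\phi)=\sup_\xi\Big(\rho\big(\tfrac12+\beta t_\xi\big)-d_s(\phi,\xi)\Big)_+\in[0,\rho],$$

$$U=\frac1\delta\int_0^\delta U_s\,ds,\qquad H=2P-U .$$

The function $U_s(\phi)$ is $1$-Lipschitz in $\phi$ and $\delta$-periodic in $s$. It is continuous in $s\in(0,\delta)$ because runs are uniformly Lipschitz. It depends only on $s$, $\phi(0)$ and $N$ samples of $\phi$. So $H$ is Lipschitz and has the stated order.

If $\phi$ is within $\rho/4$ of $\mathcal I$, then $P(\phi)=0$, and a run of duration zero gives $U(\phi)\ge\rho/4$. Hence $H(\phi)<0$. If $\phi(0)\in\partial S$, then $d_s(\phi,\xi)\ge\varepsilon$ for every run. Hence $U(\phi)=0$ and $H(\phi)\ge0$.

Now let $\phi\in\mathcal D$, $x=x^\phi$ and $0<h\le\min(\delta,1/\beta)$. We claim that

$$U_{s+h}(x_h)\ge(1+\beta h)\,U_s(\phi)-2\kappa_s . \tag{6}$$

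If $U_s(\phi)\le\kappa_s$, the right side is nonpositive. Otherwise, take any run whose value in the supremum exceeds $\kappa_s$. It satisfies the hypothesis of Lemma 3(2). Each sample of $x_h$ at phase $s+h$ is either a sample of $\phi$ at phase $s$ or a value of $x$ on $[0,h]$. So for the extended run, the sampled distance grows by at most $\kappa_s$, while the duration grows by $h$. Hence

$$U_{s+h}(x_h)\ge U_s(\phi)+\rho\beta h-\kappa_s,$$

which implies (6) because $U_s\le\rho$.

Averaging (6) over $s$ and using Lemma 3(1) gives $H(x_h)\le H(\phi)-\beta h\,U(\phi)$. Since $U\ge\max(0,-H)$, we obtain

$$D^+H\le\beta\min(0,H).$$

Both derivative conditions of Definition 2 follow, with $W=H/\beta$. ∎

The next construction quantizes the samples, in the spirit of symbolic models [17].

**Theorem 4.** *Under Assumption 1, partition $\mathbb R^n$ into a grid of half-open cubes of side $\rho/4$, and let $Q$ be the number of cubes that meet $S$. There is a time-dependent certificate that has tolerance $\varepsilon/(16L)$ at every history in $\mathcal I$ and is empty for $t>\bar t$. It has $nN+1$ features of order 2, and it has $Q^N$ pieces of order 2.*

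**Proof.** Let $\mathcal C(t)$ consist of all $\phi\in\mathcal D$ with $P(\phi)=0$ for which some run $\xi$ of duration $t$ satisfies two conditions:

- $|\phi(0)-\xi(t)|\le\rho/4$;
- for each $\theta\in\Theta_t$, the points $\phi(\theta)$ and $\xi(t+\theta)$ lie in equal or touching cubes.

The claims on tolerance and emptiness are immediate.

Let $\phi\in\mathcal C(t)$. Then $d_t(\phi,\xi)\le\rho/2$ and $\kappa_t=0$. For $h\le\delta$, Lemma 3 gives $P(x^\phi_h)=0$ and extends $\xi$ so that it stays within $\rho/4$ of $x^\phi$. Thus $x^\phi$ stays in $S$, and both conditions hold at time $t+h$. If $x^\phi$ avoids $T$ on $[0,h]$, then $x^\phi_h\in\mathcal C(t+h)$. Iteration shows that $\mathcal C$ is a certificate.

Membership in $\mathcal C(t)$ is determined by $\phi(0)$, $P(\phi)$ and the $nN$ coordinates of the grid samples. This gives the features.

For the pieces, fix the cubes containing the $N$ grid samples, which can be done in at most $Q^N$ ways. The remaining conditions are $P(\phi)=0$ and a condition on $\phi(0)$ alone. Let $H$ be $P$ plus the indicator that this condition fails, plus the number of samples outside their cubes. Then $H$ has order 2, and the piece is $\{H\le0\}$. ∎

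For the system (2), Theorem 1 supplies Assumption 1 with $\varepsilon$, $L$ and $M$ independent of $\tau$. Fix a tolerance $r\le\varepsilon/(16L)$ and an order $k\ge2$ for the features and pieces. Theorems 2–4 then give the following costs as $\tau\to\infty$.

| Resource | Necessary | Sufficient | Attained by |
|---|---|---|---|
| Order of one functional | $\Omega(\tau)$ | $O(\tau)$ | a Lipschitz RABF |
| Features of order $k$ | $\Omega(\tau/\log^k\tau)$ | $O(\tau)$ | a time-dependent certificate |
| Pieces of order $k$ | $2^{\Omega(\tau)}$ | $2^{O(\tau)}$ | a time-dependent certificate |

## 6 Conclusion

We have shown that no template of fixed order can keep up with the delay, even for one polynomial system with a fixed robustness margin. The tolerance it can certify for a prescribed reset decays exponentially. Restoring a fixed tolerance costs linear order, nearly linearly many features, or exponentially many pieces. For the certificates of Sect. 5, these are also the worst-case costs over robust Lipschitz systems.

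The lower bounds are asymptotic and have large constants, so they do not bear on the small delays tested in [1]. They concern a prescribed history, and functionals of a window of length $\tau$. It remains open whether similar bounds hold for scalar equations, whether the logarithmic factor in Theorem 2(b) is needed, and whether $k\log(1/r)=\Omega(\tau)$ is tight when $r$ decreases with $\tau$.
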